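# The 1/e Threshold for Verifying Equilibrium in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibria of combinatorial auctions are rarely known in closed form, so candidate strategies are computed and then checked. Pieroth and Sandholm gave a sampling-based check whose bounds grow exponentially with the number of items, and they asked whether substitutes or complements can remove this growth. We determine the accuracy at which efficient checking stops being possible. Values lie in $[0,1]$, and the task is to accept exact Bayesian Nash equilibria while rejecting profiles in which some agent can gain more than $\varepsilon$. For first-price payments and the standard core-selecting rules, including the quadratic rule, this task has a sharp threshold at $\varepsilon=1/e$. Above it, a number of samples independent of the number of items suffices, even for correlated private values. Below it, exponentially many samples are necessary, and the task is coNEXP-hard even when the prior and the strategies are fully known. It therefore needs exponential deterministic time unconditionally. Both lower bounds hold for independent agents with additive valuations. At inverse-polynomial accuracy, coNEXP-hardness persists when every type and bid is listed explicitly. For first-price payments, both computational problems are coNEXP-complete.

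## 1 Introduction

Combinatorial auctions in procurement and spectrum sales commonly use first-price or core-selecting payments. Truthful bidding is not optimal under these rules, so predictions of revenue and efficiency rest on Bayesian Nash equilibrium (BNE). Outside a few small models, equilibria have to be found numerically, usually by methods with no convergence guarantee. Such a prediction is only as reliable as the check that follows it, which must bound how much any agent could gain by deviating.

Bosshard et al. (2020) and Pieroth and Sandholm (2024) developed such checks. With $l$ items, the second method has a sample bound exponential in $l$ and searches a grid of doubly exponential size. Its authors close by asking whether substitutes or complements allow bounds polynomial in $l$. Behind this lies a more basic question: is checking an equilibrium of a large combinatorial auction feasible at all, and to what accuracy?

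### 1.1 Contributions

An *$\varepsilon$-verifier* must accept every exact BNE and reject every profile that is not an $\varepsilon$-BNE. We show that efficient $\varepsilon$-verification is possible for $\varepsilon>1/e$ and impossible for $\varepsilon<1/e$. Table 1 lists the guarantees. They hold for the first-price, quadratic, nearest-bid, nearest-zero and proportional payment rules.

**Table 1.** The cost of $\varepsilon$-verification with $n$ agents and $l$ items.

| Accuracy | Access to prior and strategies | Cost | Result |
|---|---|---|---|
| fixed $\varepsilon>1/e$ | samples | $O(\log n)$ samples | Theorem 4.2 |
| fixed $\varepsilon<1/e$ | circuits | coNEXP-hard | Theorem 6.3 |
| fixed $\varepsilon<1/e$ | tables | doubly exponential in $l$, under the Exponential Time Hypothesis | Corollary 6.4 |
| fixed $\varepsilon<1/e$ | samples | $\Omega(2^{l/2}/l^{1/4})$ samples | Theorem 6.5 |
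| $\varepsilon=n^{-c}$, any $c>0$ | tables | coNEXP-hard | Theorem 7.2 |

The upper bound is elementary: the verifier averages each agent's *ex post* regret. The lower bounds are the main contribution. They show that no efficient method has a better worst-case guarantee than this average.

In every hard instance the priors are independent. Only one agent's incentives are in doubt, and that agent has one type and wants one item. Each lower bound in the table holds in both of the following versions.

- **(T)** All other agents bid truthfully.
- **(A)** All valuations are additive, and nobody overbids.

Additive valuations are both gross substitutes and supermodular. Hence neither substitutes nor complements yield the polynomial bounds that Pieroth and Sandholm asked for. The last row of the table shows that better sample bounds would not suffice either. Its priors can be learned from polynomially many samples, yet verification provably takes exponential time.

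**Key challenges.** An agent can add unwanted items to a package bid, so that the bid wins only when the opponents' demand has a particular pattern. A bid vector thereby acts as an exponentially long price list. We use this list to store a probabilistically checkable proof. Two difficulties arise.

First, reaching $1/e$ requires an all-or-nothing construction. If a proof exists, demand patterns must reveal almost exactly how much the agent has to pay. If none exists, no use of these patterns may give any gain. We express "no useful information" as a stochastic dominance condition, which survives products and can be chained over many price levels.

Second, independent agents with short tables cannot draw the correlated questions of a general proof system. We replace it with one whose consistency checks run along axis-parallel lines, so that each agent supplies one coordinate.

## 2 Related research

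**Verification methods.** Balcan, Sandholm and Vitercik (2019) estimate the gain from misreporting when opponents are truthful. Pieroth and Sandholm (2024) extend this to strategic opponents and interdependent priors. Bosshard et al. (2020) bound the loss of piecewise constant strategies. These works give upper bounds for particular methods. Bosshard and Seuken (2021) show that best responses can require bids on exponentially many unwanted packages. Our reductions exploit this phenomenon.

**Complexity of equilibria.** Cai and Papadimitriou (2014) prove that computing a BNE of simultaneous second-price auctions is PP-hard. For single-item first-price auctions, PPAD-hardness is known with subjective priors (Filos-Ratsikas et al., 2021) and with correlated priors (Chen et al., 2026). In games where actions have short descriptions, checking a given profile takes only polynomial space; see Schoenebeck and Vadhan (2012). We know of no earlier unconditional time lower bound for verifying an auction equilibrium, and of no earlier sharp accuracy threshold.

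**Pricing.** Our intermediate problem is a form of unit-demand pricing with uniform budgets. Briest (2008) and Chalermsook et al. (2012) prove multiplicative hardness for it, also using a ladder of budgets. We need a different conclusion: either a single price is exactly optimal, or almost all surplus can be extracted. Our sample lower bounds hide a random function in the prior, in the spirit of Dughmi, Han and Nisan (2014).

**The constant $1/e$.** This is the minimax regret of monopoly pricing (Bergemann and Schlag, 2008), and the same randomization appears in smoothness arguments (Syrgkanis and Tardos, 2013). Our upper bound combines it with the profit-target bids of Bernheim and Whinston (1986) and Day and Milgrom (2008).

## 3 Preliminaries

### 3.1 The model

There are $n$ agents and a set $M$ of $l$ items. Valuations and bids are functions $2^M\to[0,1]$ that vanish on $\emptyset$. As in Pieroth and Sandholm (2024), every such function is an admissible bid. A *package list* describes the function that takes the listed amounts on the listed packages and is zero elsewhere.

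The observations $(o_1,\dots,o_n)$ are drawn from a prior. Values are private: $o_i$ determines the valuation $\theta_i$, and it may contain other information too. Agent $i$ bids $b_i=\beta_i(o_i)$.

The auction chooses disjoint bundles $S_1,\dots,S_n$ maximizing $\sum_i b_i(S_i)$. Write $W(b)$ for the maximum and $W(b_C)$ for the maximum using only the agents in $C$. An agent is *accepted* if $b_i(S_i)>0$. Ties are broken toward larger $b_1(S_1)$ and then lexicographically. Remark A.1 covers other tie-breaking rules.

Agent $i$ pays $b_i(S_i)-r_i$, where $r_i$ is its *rebate*, and has utility $u_i=\theta_i(S_i)-b_i(S_i)+r_i$. The *core* is the set of vectors $r\ge0$ with
$$\sum_{j\notin C}r_j\le W(b)-W(b_C)\qquad\text{for all }C\subseteq[n].$$
A payment rule is *core-selecting* if it always picks a point of the core.

**Definition 3.1.** A core-selecting rule is *orderly* if $r_i\le r_j$ whenever $b_i(S_i)\le b_j(S_j)$ and the core is invariant under exchanging coordinates $i$ and $j$.

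The first-price rule, $r=0$, is orderly. So are rebates proportional to the accepted bids.

The other standard rules pick the point of the core, or of its minimum-revenue face, nearest to a reference vector (Day and Cramton, 2012; Ausubel and Baranov, 2020). The reference is the vector of VCG rebates for the quadratic rule, zero for nearest-bid, and the vector of accepted bids for nearest-zero. An agent's VCG rebate is its largest rebate in the core. So in the situation of Definition 3.1, the reference of $i$ is at most that of $j$. If $r_i>r_j$, exchanging the two would give a second nearest point, which is impossible by convexity. Hence these rules are orderly too.

The *ex ante* utility loss of agent $i$ is
$$\tilde\ell_i=\sup_{\beta_i'}\mathbb E[u_i(\beta_i',\beta_{-i})]-\mathbb E[u_i(\beta)].$$
The profile is an *$\varepsilon$-BNE* if $\tilde\ell_i\le\varepsilon$ for all $i$, and an *exact BNE* if this holds with $\varepsilon=0$. In our hard instances the *ex ante* and *ex interim* losses coincide.

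**Definition 3.2.** *$\varepsilon$-verification* is the problem of accepting exact BNEs and rejecting profiles that are not $\varepsilon$-BNEs. We consider three forms of access.

- *Samples.* The verifier sees independent draws of all observations, valuations and bids, and must be correct with probability at least $2/3$.
- *Circuits.* The input contains a circuit that samples the observations from uniform bits, and circuits mapping observations to valuations and bids.
- *Tables.* The agents are independent. The input lists each agent's observations with their probabilities, valuations and bids.

In the last two cases, bids are package lists, valuations are package lists or additive, and all numbers are rational.

### 3.2 Results from complexity theory

We use three known theorems. The first combines the PCP theorem and its scaled-up form (Babai, Fortnow and Lund, 1991; Arora et al., 1998; see Arora and Barak, 2009, Chapter 11) with parallel repetition (Raz, 1998).

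**Theorem 3.3.** For every language $\mathsf A\in\mathrm{NEXP}$ and every $\nu>0$, there are a finite alphabet $\Sigma$ and a polynomial-time referee with the following behavior. On input $x$, the referee uses uniform bits to draw questions $(u,v)$, and then accepts or rejects a pair of answers in $\Sigma^2$.

- If $x\in\mathsf A$, some answer functions $a_1(u),a_2(v)$ are always accepted.
- If $x\notin\mathsf A$, all answer functions are accepted with probability at most $\nu$.

For $\mathsf A\in\mathrm{NP}$, the random string and the questions can have length $O(\log|x|)$.

A *dependency-quantified Boolean formula* (DQBF) consists of a 3-CNF formula $\varphi(w,y)$ and a set $I_j\subseteq[m]$ for each variable $y_j$. It is *true* if there are Boolean functions $y_j$ of $(w_i)_{i\in I_j}$ that satisfy $\varphi$ for every $w\in\{0,1\}^m$.

**Theorem 3.4** (Peterson, Reif and Azhar, 2001). Deciding whether a DQBF is true is NEXP-complete.

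**Theorem 3.5** (axis-parallel low-degree test; Babai, Fortnow and Lund, 1991; Friedl, Hátsági and Shen, 1994; Polishchuk and Spielman, 1994). There is an integer $c_0\ge1$ with the following property. Let $m\ge2$ and $0<\zeta\le1/2$, let $\mathbb F$ be a prime field of size at least $(m/\zeta)^{c_0}$, and let $f:\mathbb F^m\to\mathbb F$. Suppose that for each $i$, some function of degree at most 3 on every line in direction $i$ differs from $f$ on at most a $(\zeta/m)^{c_0}$ fraction of points. Then some polynomial of degree at most 3 in each variable differs from $f$ on at most a $\zeta$ fraction of points.

## 4 Verifying approximate equilibrium above $1/e$

Let $V_i=W(\theta_i,b_{-i})-W(b_{-i})\in[0,1]$. This is the utility that agent $i$ would get in the VCG mechanism against the realized bids. We call $V_i-u_i$ its *ex post regret*.

**Lemma 4.1.** Under any core-selecting rule, no bid gives agent $i$ more than $V_i$. Moreover, for every prior and profile,
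$$\mathbb E[V_i-u_i]-1/e\;\le\;\tilde\ell_i\;\le\;\mathbb E[V_i-u_i].$$

*Proof.* The core constraint for $C=[n]\setminus\{i\}$ gives
$$u_i\le\theta_i(S_i)+\sum_{j\ne i}b_j(S_j)-W(b_{-i})\le V_i.\tag{1}$$
This proves the first claim and the upper bound.

Now consider the bid $\max\{\theta_i-\pi,0\}$ for a constant $\pi>0$. Its utility is never negative. If $V_i>\pi$, the optimal total exceeds $W(b_{-i})$, so agent $i$ is accepted and earns at least $\pi$. Draw $\pi$ with density $1/\pi$ on $[1/e,1]$. In every state, the expected utility is then at least $V_i-1/e$. Hence some fixed $\pi$ earns at least $\mathbb E[V_i]-1/e$. ∎

**Theorem 4.2.** Let $\varepsilon=1/e+\eta$ with $\eta>0$. For every core-selecting rule and every prior, $\lceil8\eta^{-2}\ln(2n/\delta)\rceil$ samples suffice for $\varepsilon$-verification with error probability $\delta$. For each sample, the verifier runs the auction and solves $2n$ further winner determination problems.

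*Proof.* Accept if every agent's average regret is at most $1/e+\eta/2$. Regrets lie in $[0,2]$. By Hoeffding's inequality, all $n$ averages are within $\eta/2$ of their means with probability at least $1-\delta$. Lemma 4.1 finishes the proof. ∎

With circuit access, a fixed number of agents and any of the rules named above, this verifier runs in randomized polynomial time.

## 5 Package bids as price lists

**Example 5.1.** Agent 1 has value 1 for one item $g$. A local opponent bids $Z$ on a package of other items, and two global opponents bid 1 on everything. Suppose agent 1 bids $1-\pi$ on all items outside a set $T\not\ni g$. This bid can win if $T$ contains the local package and $\pi\le Z$. With first-price payments, agent 1 then earns $\pi$. In effect, it has offered $T$ at price $\pi$ to a buyer with budget $Z$.

**Definition 5.2.** A *pricing instance* consists of a finite set $J$, a number $\bar z<1$ and a random *state* $(Z,E_1,\dots,E_h)$. Here $Z\in(0,\bar z]$, each $E_j$ is a list of subsets of $J$, and $(Z,E_1),E_2,\dots,E_h$ are independent.

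A set $T\subseteq J$ *serves* the state if it contains pairwise disjoint sets $P_1\in E_1,\dots,P_h\in E_h$. A family of sets *hits* the state if one of its members serves it. We require that $J$ serves every state with $Z=\bar z$.

For a *price list* $\pi:2^J\to[0,1]$, let $Y$ be the lowest price of a serving set, with $Y=\infty$ if there is none.

Given a pricing instance and an integer $R\ge h$, we build an auction $G_R$ and a candidate profile. The items are $g$, the elements of $J$, and the cells of an $R\times R$ grid. Put $E_j=\{\emptyset\}$ for $h<j\le R$. There are $3R+1$ agents.

- *Agent 1* has value 1 for $g$ and none for other items. It bids $1-\bar z$ on $\{g\}$.
- *Local $j$*, for $j\in[R]$, observes $E_j$ and bids on $P\cup(\text{row }j)$ for each $P\in E_j$. Local 1 also observes $Z$ and bids the amount $Z$. The other locals bid 1.
- For each column, two *blockers* bid 1 on that column. For column 1, the package also contains $J\cup\{g\}$.

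In version (T), the valuations of the locals and blockers equal their bids.

For version (A), define item weights $p(g)=1-\bar z$, $p(1,1)=\bar z$, $p(j,j)=1$ for $j\ge2$, and zero elsewhere. A local's valuation is additive with weights $p$ on its row and zero elsewhere. A blocker's valuation is additive with weights $p$ on its package and zero elsewhere.

**Lemma 5.3.** For every orderly rule, in both versions, the following hold.

1. Agent 1 earns $B:=\bar z\Pr[Z=\bar z]$, and every other agent has loss zero.
2. For every bid of agent 1, there is a price list such that its utility in every state is at most $\big(Y+(Z-Y)/R\big)\mathbf 1\{Y\le Z\}$.
3. For every price list with positive prices, the best-response utility of agent 1 is at least $\mathbb E[Y\mathbf 1\{Y\le Z\}]$.

*Proof sketch.* The blockers guarantee a total of $R$. Agent 1 can profit only by winning together with all the locals, and the total then exceeds $R$ by $Z-Y$. An orderly rule gives agent 1 at most a $1/R$ share of this excess. The full proof is in Appendix A.

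## 6 Verifying approximate equilibrium below $1/e$

Fix $\varepsilon\in(0,1/e)$ and an orderly rule.

### 6.1 Lists that hide or reveal the budget

Choose dyadic numbers $1=q_1>\dots>q_K>q_{K+1}=0$ and a rational $\bar z<1$. *Level* $k$ has probability $q_k-q_{k+1}$ and budget $z_k=\bar zq_K/q_k$. Every single price $z_k$ thus earns the same revenue $\bar zq_K$. Charging each level its own budget earns more, by
$$\gamma=\sum_{k<K}z_k(q_k-q_{k+1})=\bar zq_K\sum_{k<K}\frac{q_k-q_{k+1}}{q_k}.$$
The last sum is a Riemann sum for $\ln(1/q_K)$. Taking $\bar z$ near 1, $q_K$ near $1/e$ and a fine mesh, we get $\gamma>\varepsilon$.

Next choose a dyadic $\alpha>0$, a rational $\eta\in(0,1/2)$ and an integer $R$ with
$$\gamma-3\alpha>\varepsilon,\qquad K\eta+1/R\le\alpha(z_K-z_{K-1}).\tag{2}$$
All these constants depend only on $\varepsilon$.

Let $\mathcal D_1,\dots,\mathcal D_K$ be distributions over lists, where $\mathcal D_K$ yields only nonempty lists. They define a pricing instance with $h=1$, as follows.

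- With probability $\alpha$, the state is *open*: $Z=z_K$ and $E_1=\{\emptyset\}$, so that every set serves it.
- Otherwise, draw a level $k$, set $Z=z_k$, and draw $E_1\sim\mathcal D_k$.

Thus $B=(1-\alpha)\bar zq_K+\alpha z_K$. Write $\mathcal D(L)$ for the probability that a family $L$ hits a list drawn from $\mathcal D$.

**Lemma 6.1.** Consider the candidate profile of $G_R$ for this instance.

1. If $\mathcal D_{k+1}(L)\ge\mathcal D_k(L)-\eta$ for all families $L$ and all $k<K$, the profile is an exact BNE.
2. If some positive price list has $\Pr_{\mathcal D_k}[Y=z_k]\ge1-\alpha$ for every $k$, then $\tilde\ell_1>\varepsilon$.

*Proof.* For part 1, fix a deviation of agent 1 and its price list $\pi$ from Lemma 5.3. If all prices exceed $z_{K-1}$, only states with $Z=z_K$ give positive utility, and each gives at most $z_K$. The deviation then earns at most $B$. So assume that some price is at most $z_{K-1}$. Then $Y\le z_{K-1}$ in the open state.

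Let $F_k(y)=\Pr_{\mathcal D_k}[Y\le y]$ and $F_k'=\max_{j\le k}F_j$. Applying the hypothesis to the family $\{T:\pi(T)\le y\}$ gives $F_k\le F_k'\le F_k+K\eta$.

The distribution functions $F_k'$ increase with $k$. Using a common quantile, we can therefore realize them by variables $Y_1'\ge\dots\ge Y_K'$ in $[0,\infty]$. We have
$$\mathbb E_{\mathcal D_k}[Y\mathbf 1\{Y\le z_k\}]=\int_0^{z_k}\big(F_k(z_k)-F_k(y)\big)\,dy\le\mathbb E[Y_k'\mathbf 1\{Y_k'\le z_k\}]+K\eta.$$

In any realization, let $j$ be the first index with $Y_j'\le z_j$, if there is one. Levels below $j$ contribute nothing, and every level from $j$ on contributes at most $z_j$. Hence
$$\sum_k(q_k-q_{k+1})Y_k'\mathbf 1\{Y_k'\le z_k\}\le z_jq_j=\bar zq_K.$$
So the deviation earns at most $(1-\alpha)(\bar zq_K+K\eta)+\alpha z_{K-1}+1/R$. By (2), this is at most $B$.

For part 2, Lemma 5.3 shows that the best-response utility is at least $(1-\alpha)(\bar zq_K+\gamma-\alpha)$. This exceeds $B$ by at least $(1-\alpha)(\gamma-\alpha)-\alpha\ge\gamma-3\alpha>\varepsilon$. ∎

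### 6.2 Lists from two-prover games

The next lemma treats two levels. Its soundness argument decodes sets of answers, as in reductions from Min-Rep (Kortsarz, 2001).

**Lemma 6.2.** Let $\mathsf A\in\mathrm{NEXP}$. From an input $x$, one can construct in polynomial time a set $J_0$ and samplers for two distributions $\mathcal D^{\rm lo},\mathcal D^{\rm hi}$ over lists of subsets of $J_0$. The lists have bounded length, and those from $\mathcal D^{\rm hi}$ are nonempty. Moreover:

1. If $x\in\mathsf A$, some family $L^*$ has $\mathcal D^{\rm lo}(L^*)=1$ and $\mathcal D^{\rm hi}(L^*)\le\eta$.
2. If $x\notin\mathsf A$, every family $L$ has $\mathcal D^{\rm hi}(L)\ge\mathcal D^{\rm lo}(L)-\eta$.

*Proof.* Let $H=(8/\eta)\ln(1/\eta)$, and apply Theorem 3.3 with $\nu=\eta^3/(2H^2)$. By adding answers that are always rejected, make $|\Sigma|$ a power of two that is at least $4/\eta$. Put $t=\lfloor\eta|\Sigma|/2\rfloor$, so that $t\ge\eta|\Sigma|/4$.

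Write question–answer pairs as bit strings of a fixed length. For each prover and each bit position, $J_0$ has two items, one per bit value. A pair $(u,a)$ for the first prover is encoded by the set $c_1(u,a)$ of its bit items. Define $c_2(v,a')$ likewise for the second prover. No code set contains another.

- To sample $\mathcal D^{\rm lo}$, run the referee and list $c_1(u,a)\cup c_2(v,a')$ for all accepted pairs $(a,a')$.
- To sample $\mathcal D^{\rm hi}$, repeat the following $t$ times independently. Draw questions $(u,v)$ and uniform answers $a,a'$, and list both $c_1(u,a)$ and $c_2(v,a')$.

Suppose $x\in\mathsf A$. Let $L^*$ consist of all sets $c_1(u,a_1(u))\cup c_2(v,a_2(v))$, for answer functions that are always accepted. It hits every list from $\mathcal D^{\rm lo}$. It hits a list from $\mathcal D^{\rm hi}$ only if one of the $2t$ random answers is the prescribed one. This has probability at most $2t/|\Sigma|\le\eta$.

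Suppose $x\notin\mathsf A$, and fix $L$. Let $A_1(u)$ be the set of answers $a$ such that $c_1(u,a)$ lies in a member of $L$. Define $A_2(v)$ likewise, and let $\lambda=\mathbb E[|A_1(u)|+|A_2(v)|]$.

Each repetition in $\mathcal D^{\rm hi}$ produces a hit with probability at least $\lambda/(2|\Sigma|)$. If $\lambda\ge H$, it follows that $\mathcal D^{\rm hi}(L)\ge1-e^{-\eta H/8}=1-\eta$, which suffices.

If $\lambda<H$, Markov's inequality gives $|A_1(u)|+|A_2(v)|\le2H/\eta$ except with probability $\eta/2$. In that event $|A_1(u)||A_2(v)|\le(H/\eta)^2$. Whenever $L$ hits the list from $\mathcal D^{\rm lo}$, the set $A_1(u)\times A_2(v)$ contains an accepted pair. Provers who answer uniformly from these sets win with probability at most $\nu$. Therefore $\mathcal D^{\rm lo}(L)\le\eta/2+\nu(H/\eta)^2=\eta$, which also suffices. ∎

### 6.3 Lower bounds on time and samples

**Theorem 6.3.** For every $\varepsilon\in(0,1/e)$ and every orderly rule, $\varepsilon$-verification with circuit access is coNEXP-hard. This holds in versions (T) and (A), with a constant number of independent agents who each bid on a constant number of packages. For first-price payments, the problem is coNEXP-complete.

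*Proof.* Apply Lemma 6.2 to a NEXP-complete language $\mathsf A$. Let $J$ be the union of disjoint copies $J^1,\dots,J^{K-1}$ of $J_0$.

To sample $\mathcal D_k$, draw an independent list $E^j$ on each copy. Use $\mathcal D^{\rm hi}$ for $j<k$ and $\mathcal D^{\rm lo}$ for $j\ge k$. Output all unions of one member from each $E^j$. A set $T$ serves the output exactly when $T\cap J^j$ serves $E^j$ for every $j$.

Suppose $x\notin\mathsf A$. The distributions $\mathcal D_k$ and $\mathcal D_{k+1}$ differ only on copy $k$. Fix $L$ and condition on the lists of all other copies. Then $L$ hits the output exactly when
$$\{T\cap J^k:\ T\in L,\ T\cap J^j\text{ serves }E^j\text{ for all }j\ne k\}$$
hits $E^k$. Applying Lemma 6.2 to this family and averaging gives $\mathcal D_{k+1}(L)\ge\mathcal D_k(L)-\eta$. By Lemma 6.1, the profile is an exact BNE.

Suppose $x\in\mathsf A$. Then all lists are nonempty. Define
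$$\pi(T)=\min\big(\{z_K\}\cup\{z_j:\ j<K,\ T\cap J^j\in L^*\}\big).$$
At a level $k<K$, some member of $L^*$ serves $E^k$. Together with all the other copies, it forms a serving set of price at most $z_k$. At level $K$, the set $J$ serves and has price at most $z_K$. So $Y\le z_k$ at every level $k$.

The inequality is strict only if $L^*$ hits $E^j$ for some $j<k$. These lists come from $\mathcal D^{\rm hi}$, so this has probability at most $K\eta\le\alpha$. By Lemma 6.1, the profile is not an $\varepsilon$-BNE.

Membership in coNEXP for first-price payments is proved in Appendix C. ∎

**Corollary 6.4.** Fix $\varepsilon\in(0,1/e)$ and an orderly rule.

1. For some $c>0$, no deterministic $\varepsilon$-verifier runs in time $O(2^{N^c})$ on circuit inputs of length $N$.
2. No system of polynomial-size certificates, checked in deterministic polynomial time, certifies all exact BNEs and only $\varepsilon$-BNEs.
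3. Under the Exponential Time Hypothesis, no deterministic $\varepsilon$-verifier runs in time $2^{2^{o(l)}}\mathrm{poly}(N)$, even on tables.

*Proof.* Part 1 follows from $\mathrm{EXP}\subseteq\mathrm{coNEXP}$ and the time hierarchy theorem.

A system as in part 2 would give $\mathrm{coNEXP}\subseteq\mathrm{NP}$. Then $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$, contradicting the nondeterministic time hierarchy theorem.

For part 3, run the same reduction on 3-SAT. A formula $x$ yields $l=O(\log|x|)$ items and a sampler with $O(\log|x|)$ random bits, so the tables have polynomial size. The verifier would decide $x$ in time $2^{|x|^{o(1)}}$. ∎

The same threshold governs the number of samples.

**Theorem 6.5.** For every $\varepsilon\in(0,1/e)$ and every orderly rule, $\varepsilon$-verification needs $\Omega(2^{l/2}/l^{1/4})$ samples. This holds in versions (T) and (A), even if the strategies are known and every agent bids on a single package.

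*Proof.* Let $|J|=l-R^2-1$, and let $D$ be the number of subsets of $J$ of size $\lfloor|J|/2\rfloor$. Outside the open state, the list is $\{T\}$ for a uniformly random such subset.

In the first prior, the level is independent of $T$. All the $\mathcal D_k$ are then equal, so the profile is an exact BNE by Lemma 6.1.

In the second prior, the level is $f(T)$. The function $f$ is drawn in advance, with independent values from the level distribution. Price each of the $D$ sets at $z_{f(T)}$ and all other sets at 1. Then $Y=Z$ outside the open state. By Lemma 5.3,
$$\tilde\ell_1\ge\frac{1-\alpha}{D}\sum_Tz_{f(T)}\mathbf 1\{f(T)<K\}-\alpha.$$
The summands are independent with mean $\gamma$. So for large $D$, we have $\tilde\ell_1\ge\gamma-3\alpha>\varepsilon$ with probability at least $0.9$.

After averaging over $f$, the two priors generate identically distributed samples unless some $T$ repeats. With at most $\sqrt D/2$ samples, a repeat has probability at most $1/8$. But a verifier's acceptance probabilities in the two cases must differ by at least $2/3-1/3-0.1>1/8$. ∎

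In version (A), the opponents' bids include items that they do not value. Exponential sample complexity does not depend on this feature, as the next result shows. Its proof is in Appendix D.

**Proposition 6.6.** With first-price payments, $\frac1{100}$-verification needs $2^{\Omega(l)}$ samples even for two independent additive agents, where agent 1 has one type and agent 2 bids truthfully.

## 7 Verifying approximate equilibrium under tabulated priors

One might suspect that the circuits are the source of the hardness in Theorem 6.3. We now remove them. The first step is a constraint system suited to independent agents.

A *line system* constrains a function $X:\mathbb F^m\to\{0,1\}^s$. Each constraint $C$ has a direction $i(C)\in[m]$ and a nonempty *scope* of at most three positions in $[s]$. There are two kinds of constraint.

- A *point constraint* is a predicate of $w_{i(C)}$ and the bits of $X(w)$ in its scope.
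- A *line constraint* has scope $\{p\}$ and requires that $X_p(w)$ not depend on $w_{i(C)}$.

Every direction has a line constraint, and every position lies in at most one line constraint. For each $p<s$, there is an always-true point constraint with scope $\{p,p+1\}$.

**Lemma 7.1.** A DQBF can be transformed in polynomial time into a line system and a rational $\delta\in(0,1)$, with $|\mathbb F|$ and $1/\delta$ polynomially bounded, such that:

1. If the formula is true, some $X$ satisfies all constraints everywhere.
2. If it is false, every $X$ that satisfies the line constraints violates a point constraint on at least a $\delta$ fraction of $\mathbb F^m$.

*Proof sketch.* Extend the functions $y_j$ to polynomials, and certify each clause by a polynomial identity. Let $X(w)$ record the restrictions of these polynomials to the axis-parallel lines through $w$. Theorem 3.5 gives soundness. The full proof is in Appendix B.

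**Theorem 7.2.** For every $c>0$ and every orderly rule, $n^{-c}$-verification with table access is coNEXP-hard, in versions (T) and (A). For first-price payments, it is coNEXP-complete.

*Proof.* Take the line system of Lemma 7.1. Let $|C|$ be the size of the scope of $C$, and let $d_p$ be the number of constraints whose scope contains $p$. Put
$$\Delta=\sum_pd_p=\sum_C|C|,\qquad\kappa=\frac{\delta}{4m\Delta}.$$

*The states.* We build a pricing instance with $h=m+1$. Local $i+1$ has a uniform type $w_i\in\mathbb F$. The types of local 1 are as follows.

- Each constraint $C$ is a type, with weight $(1+\kappa)|C|$ and budget $Z=1/4$.
- Each pair $(p,a)\in[s]\times\{0,1\}$ is a type, with weight $d_p$ and budget $Z=\bar z=1/2$.

Probabilities are the weights divided by their total $(3+\kappa)\Delta$.

*The lists.* Create a package $P_{i,x}$ for each $i\in[m]$ and $x\in\mathbb F\cup\{*\}$. Create a package $Q_{C,\sigma}$ for each constraint $C$ and each assignment $\sigma$ to its scope.

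- Type $w_i$ lists $P_{i,w_i}$ and $P_{i,*}$.
- Type $C$ lists all the packages $Q_{C,\sigma}$.
- Type $(p,a)$ lists all $Q_{C,\sigma}$ such that $\sigma$ assigns $a$ to $p$.

Each package has a private item. In addition, each of the following pairs shares one new item.

- For a point constraint $C$: the package $Q_{C,\sigma}$ with every $P_{i,*}$, and with each $P_{i(C),x}$ such that $(x,\sigma)$ violates $C$.
- For a line constraint $C$: the package $Q_{C,\sigma}$ with $P_{i(C),x}$ for all $x\in\mathbb F$, and with $P_{i,*}$ for all $i\ne i(C)$.

A *packing* is a pairwise disjoint choice of one package for each of these $m+1$ locals. Its *box* is the set of states in which all its packages are listed. A set $T$ serves a state exactly when it contains a packing whose box contains the state. There are precisely two kinds of box:

- *Point boxes* $\{w\}\times\big(\{C\}\cup\{(p,\sigma_p):p\text{ in the scope of }C\}\big)$, where $\sigma$ satisfies the point constraint $C$ at $w$.
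- *Line boxes* $\Lambda\times\{C,(p,a)\}$, where $C$ is a line constraint on $p$, $a\in\{0,1\}$, and $\Lambda$ is a line in direction $i(C)$.

The always-true constraints ensure that $J$ serves every state with $Z=1/2$. Form $G_R$ with a polynomially bounded $R\ge\max\{m+1,\,2/\kappa,\,(16/\kappa)^{1/c}\}$. All tables have polynomial size.

*If the formula is true.* Let $X$ satisfy the system. For each packing whose box agrees with $X$, give its union the price $1/4$. Give every other set the price $1/2$. Because of the private items, the union of a packing contains no other packing.

Compare the payments with those under the single price $1/2$, which earns $B$. Every constraint type now pays $1/4$ more. Every type $(p,X_p(w))$ pays $1/4$ less, and the remaining types pay the same. By Lemma 5.3,
$$\tilde\ell_1\ge\frac{(1+\kappa)\Delta-\Delta}{4(3+\kappa)\Delta}>\frac\kappa{16}\ge n^{-c}.$$

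*If the formula is false.* Fix a deviation and its price list from Lemma 5.3. The states hit by $\{T:\pi(T)\le1/4\}$ form a union of boxes. At a point $w$, let $e_p$ be the number of hit constraint types whose scope contains $p$. Let $f_p\in\{0,1,2\}$ be the number of hit types of the form $(p,a)$.

Relative to the candidate bid, agent 1 gains at most $1/4$ on a hit constraint type. It loses at least $(1-1/R)/4$ on a hit pair type, and it gains nothing elsewhere. Its total gain is therefore at most $\mathbb E_w[\Gamma(w)]/(4(3+\kappa)\Delta)$, where
$$\Gamma(w)=(1+\kappa)\sum_pe_p-(1-1/R)\sum_pd_pf_p\;\le\;\sum_p(e_p-d_pf_p)+2\kappa\Delta.$$

By the shape of the boxes, $e_p>0$ implies $f_p\ge1$. Each integer $e_p-d_pf_p$ is thus at most zero, with equality only if $(e_p,f_p)$ is $(0,0)$ or $(d_p,1)$. Consecutive positions share a constraint, so if equality holds at every position, the same case holds at all of them. Hence each point $w$ is of one of three kinds.

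- It is *untouched*: no state at $w$ is hit, and $\Gamma(w)=0$.
- It is *perfect*: $(e_p,f_p)=(d_p,1)$ for all $p$, and $\Gamma(w)\le2\kappa\Delta$.
- It is *faulty*: neither case applies, and $\Gamma(w)\le-1+2\kappa\Delta\le-1/2$.

At a perfect point, the hit pairs define a string $X(w)$. Every point constraint is hit there, so $X(w)$ satisfies all of them. Every line constraint is hit there too, by a line box. So two perfect points on a line in direction $i(C)$ agree on the position of the line constraint $C$. Thus $X$ extends to a function on $\mathbb F^m$ that satisfies all line constraints. By Lemma 7.1, the fraction $\mu$ of perfect points is at most $1-\delta$.

A point that differs from a perfect point in one coordinate lies on the line of one of these line boxes. It is therefore perfect or faulty. Draw independent uniform points $w,w'$, and change $w$ into $w'$ one coordinate at a time. With probability $\mu(1-\mu)\ge\mu\delta$, the point $w$ is perfect and $w'$ is not. One of the $m$ points after $w$ on the path is then faulty. Each of them is uniform, so the fraction of faulty points is at least $\mu\delta/m$. We conclude that
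$$\mathbb E_w[\Gamma(w)]\le2\kappa\Delta\mu-\frac{\mu\delta}{2m}=0.$$

The profile is an exact BNE, and hardness follows from Theorem 3.4. Membership is proved in Appendix C. ∎

## 8 Conclusions and future research

For the standard payment rules, average *ex post* regret verifies equilibrium to any accuracy above $1/e$. Any fixed improvement on this constant costs exponentially many samples, and exponential time even when everything is known. Restricting valuations to substitutes or complements does not change this.

The lower bounds concern auctions that admit arbitrary package bids. If the auction limits the length of a bid, verification lies in PSPACE for the rules named above. Scalable verification will therefore need assumptions beyond these valuation classes, for instance on the permitted bids.

We leave three questions open:

- What happens at $\varepsilon=1/e$ exactly?
- Does Theorem 7.2 hold for a constant $\varepsilon$?
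- Does computational hardness persist when the opponents' bids, and not only their valuations, are gross substitutes?

## A Proof of Lemma 5.3

Every row meets every column, so a local and a blocker are never both accepted. The blockers' $R$ distinct packages partition the items, and all bids are at most 1. For any bid of agent 1, three facts follow.

- **(F1)** The blockers achieve a total of $R$, even after any one agent is removed. Also $W(b_{-1})=R$.
- **(F2)** A total above $R$ requires that agent 1 and all locals are accepted.
- **(F3)** If agent 1 receives $g$, the other agents' total exceeds $R-1$ only if all locals are accepted. It then equals $R-1+Z$.

*Part 2.* Given a bid $b_1$, put $\pi(T)=1-b_1(\{g\}\cup(J\setminus T))$. Consider a state in which agent 1 has positive utility. By (1), (F1) and (F3), it receives $g$ and all locals are accepted. Its bundle is therefore $\{g\}\cup(J\setminus T)$ for a serving set $T$.

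Every serving set gives a feasible allocation of this form, so optimality forces $\pi(T)=Y$. Thus $W(b)=R+Z-Y$, and (F1) gives $Y\le Z$. The utility of agent 1 is $Y+r_1$.

It remains to bound $r_1$. The blockers are not accepted, so their rebates vanish throughout the core. The constraint for the coalition of blockers then gives
$$\sum_jr_j\le Z-Y.\tag{3}$$
If a coalition omits agent 1 or a local, its value is at most $R$ by (F2), so its constraint follows from (3). The remaining constraints involve only blockers.

The core is therefore invariant under exchanging agent 1 with any local. Locals $2,\dots,R$ have accepted bids of 1, so an orderly rule gives each of them a rebate of at least $r_1$. By (3), $r_1\le(Z-Y)/R$.

*Part 3.* Let $0<\xi<\min_T\pi(T)$. Bid $1-\pi(T)+\xi$ on $\{g\}\cup(J\setminus T)$ for each $T$, and zero elsewhere. This bid never exceeds the valuation, so its utility is nonnegative.

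If $Y\le Z$, a total above $R$ is feasible. By (F2) and optimality, agent 1 then wins with a serving set of price $Y$, and it earns at least $Y-\xi$. Let $\xi\to0$.

*Part 1.* Every candidate bid is at most the $p$-weight of its package, and $p(M)=R$. So $W(b)=R$, and all rebates vanish by (F1).

If $Z=\bar z$, agent 1 and the locals reach the total $R$. The tie is broken for agent 1, which earns $\bar z$. If $Z<\bar z$, it earns zero by part 2, since its price list has no price below $\bar z$. Hence it earns $B$.

For any other agent $j$, both versions satisfy $b_j\le\theta_j\le p$. The first inequality makes its utility nonnegative. The second gives $W(\theta_j,b_{-j})\le R=W(b_{-j})$, so $V_j=0$. By (1), its loss is zero. ∎

**Remark A.1.** Tie-breaking was used only for the candidate bid. Under any other tie-breaking rule, raise that bid by an arbitrarily small $\xi>0$. Agent 1 then earns between $B-\xi$ and $B$, and $V_j\le\xi$ for all other agents. The lower bounds in Table 1 then hold with "exact BNE" replaced by "$\xi$-BNE".

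## B Proof of Lemma 7.1

We use the arithmetization of Babai, Fortnow and Lund (1991) and the vanishing test of Ben-Sasson and Sudan (2008). Assume $m\ge2$.

For a clause $\chi$, let $g_\chi(w,y)$ be the product of $1-x$ over its positive literals $x$ and of $x$ over its negated variables $x$. We seek polynomials $y_j(w)$ and $H_{\chi,i}(w)$, of degree at most 3 in each variable, such that $y_j$ depends only on the coordinates in $I_j$ and
$$g_\chi(w,y(w))=\sum_{i=1}^m(w_i^2-w_i)H_{\chi,i}(w)\qquad\text{for every clause }\chi.\tag{4}$$

Such polynomials exist exactly when the formula is true. If it is true, take the multilinear extensions of the Boolean functions $y_j$. Divide the left side of (4) successively by the polynomials $w_i^2-w_i$. The remainder is multilinear and vanishes on $\{0,1\}^m$, so it is zero. Conversely, (4) makes some literal of every clause true at every Boolean $w$. Replacing the non-Boolean values of each $y_j$ by 0 preserves this.

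Let $t$ be the number of polynomials sought. Put $\zeta=1/(8t)$ and $\delta=(\zeta/m)^{c_0}$. Choose a prime field of polynomial size with $|\mathbb F|\ge\max\{1/\delta,20m\}$.

*The system.* For each sought polynomial $f$ and each direction $i$, the string $X(w)$ has a block of bits. The block encodes a univariate polynomial of degree at most 3, with coefficients read modulo $|\mathbb F|$. If $f=y_j$ and $i\notin I_j$, it encodes a constant. Every bit of the block has a line constraint in direction $i$.

A polynomial-size circuit with fan-in two makes two checks.

1. For each $f$, its $m$ univariate polynomials take a common value $f(w)$ at $w_1,\dots,w_m$ respectively.
2. These values satisfy (4) at $w$.

Add positions for the bits of $w$ and for the gates of the circuit. Point constraints force these positions to be correct and the output to be 1. Finally, add the always-true constraints.

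*Completeness.* If the formula is true, the restrictions of the sought polynomials to the lines through $w$ satisfy every constraint.

*Soundness.* Suppose $X$ satisfies the line constraints, and the circuit accepts on at least a $1-\delta$ fraction of points. Define each $f(w)$ from its block for direction 1. By Theorem 3.5, some polynomial $f^*$ of degree at most 3 in each variable differs from $f$ on at most a $\zeta$ fraction of points.

The polynomials $f^*$ satisfy (4) on a fraction at least $1-\delta-t\zeta\ge3/4$. Both sides have total degree at most $9m<|\mathbb F|/2$. By the Schwartz–Zippel lemma, (4) holds identically.

For $i\notin I_j$, the polynomial $y_j^*$ agrees with a function independent of $w_i$ outside a $\zeta+\delta$ fraction of points. Resampling $w_i$ therefore preserves its value with probability at least $1-2(\zeta+\delta)\ge1/2$. By the Schwartz–Zippel lemma again, $y_j^*$ does not depend on $w_i$. Hence the formula is true. ∎

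## C Membership in coNEXP for first-price payments

We use a standard discounting argument from pricing; see Balcan et al. (2005). If the profile is not an $\varepsilon$-BNE, some agent has an observation of positive probability at which some bid $b$ gains more than $\varepsilon$. Let $\theta$ be its valuation there, put $d=\theta-b$, and let $\eta=1/\lceil2/\varepsilon\rceil$.

Round $b+\eta d$ down to multiples of $\eta^2$, obtaining an admissible bid $b'$. Fix the opponents' bids, and let $S$ and $S'$ be the bundles won under $b$ and $b'$. Adding the two optimality inequalities gives
$$\eta d(S')\ge b'(S')-b(S')\ge b'(S)-b(S)\ge\eta d(S)-\eta^2.$$
The utility of $b'$ is therefore at least $(1-\eta)d(S')\ge d(S)-2\eta$. So $b'$ is still strictly profitable.

A nondeterministic machine guesses the agent, the observation and $b'$. It computes the gain exactly in exponential time, by enumerating all states and allocations. No guess is profitable at an exact BNE. ∎

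## D Proof of Proposition 6.6

Let $l=2h$, and measure money in units of $1/(6h)$. The greedy Gilbert–Varshamov construction gives a family $\mathcal K$ of $2^{\Omega(l)}$ sets of size $h$ with $|A'\setminus A|\ge h/4$ for distinct members.

Agent 1 values every item at 3 and bids $\max\{3|S|-h,0\}$ on $S$. Agent 2 has a uniformly random set $A\in\mathcal K$. It values each item outside $A$ at 3 and each item in $A$ at a common amount $x\in\{1.8,2\}$, and it bids truthfully.

The optimal total is always $5h$, which agent 1 achieves alone. So agent 1 earns $h$, and agent 2 has $V_2=0$ and loss zero. For any bid $b$ of agent 1, its bundle maximizes
$$b(S)-\theta_2(S)=(3-x)|S\cap A|-\big(3|S|-b(S)\big).$$

In the first prior, $x$ is uniform and independent of $A$. Fix $A$ and a deviation. Let $u$ and $u'$ be its utilities against $x=2$ and $x=1.8$. Let $y=|S\cap A|$ for the bundle $S$ won against $x=2$.

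Comparing $S$ with the empty bundle gives $u\le y$. Comparing the bundle won against $x=1.8$ with $S$ gives $1.2h-u'\ge1.2y-u\ge0.2y$. Hence $u+u'\le1.2h+0.8y\le2h$, and the profile is an exact BNE.

In the second prior, $x=f(A)$ for a uniformly random function $f$ drawn in advance. Let agent 1 bid $f(A')h+\xi$ on each $A'\in\mathcal K$ and zero elsewhere, for a small $\xi>0$. Since $\theta_2(A')\ge2.1h$ for $A'\ne A$, it wins exactly $A$.

For large $l$, with probability at least $0.9$, the function $f$ equals $1.8$ on at least 40% of $\mathcal K$. The loss is then at least $0.08h$ units, which exceeds $1/100$. The collision argument of Theorem 6.5 shows that more than $\sqrt{|\mathcal K|}/2$ samples are needed. ∎
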